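# SHARP PERFORMANCE BOUNDS FOR THE KERNEL ESTIMATE WITH AN ARBITRARY KERNEL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $R_n(f)$ be the least expected $L_1$ error of a kernel estimate of a density $f$ on the line, taken over all nonrandom integrable kernels. We give a variational quantity $\Psi(n,f)$ such that $\Psi/5\le R_n\le 2\Psi$ for all $n$ and $f$. Under a tail condition, for which a finite absolute moment of order greater than one suffices,

$$R_n(f)=(1+o(1))\,\Psi(n,f).$$

We also strengthen Devroye's explicit lower bound in terms of the characteristic function. The new bound needs no regularity conditions on the kernels, and is asymptotically an equality for the normal and Cauchy densities. A version with a smaller constant holds for every sample size.

KEY WORDS AND PHRASES. Density estimation, $L_1$ error, kernel estimate, optimal kernel, duality, characteristic function.

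AMS SUBJECT CLASSIFICATIONS. 62G07, 60E15.

## 1. Introduction.

Let $X_1,\ldots,X_n$ be independent with density $f$ on the real line, and let

$$f_n(z)=\frac1n\sum_{i=1}^nK(z-X_i).$$

A **kernel** is any real $K\in L_1$ with $\int K=1$. It may take negative values, and it may depend on $n$ and $f$, but not on the data. We study

$$R_n(f,K)=\mathbf E\int|f_n-f|,\qquad R_n(f)=\inf_KR_n(f,K).$$

For the integrated squared error, Watson and Leadbetter (1963) computed the corresponding infimum from the modulus of the characteristic function $\varphi$ of $f$. The closest $L_1$ result is Theorem 1 of Devroye (1988). Let $\Phi(u)$ be the measure of $\{t:|\varphi(t)|\ge u\}$. If $\int\sqrt f<\infty$, then every *regular* sequence of kernels satisfies

$$R_n(f,K_n)\ge(1+o(1))\inf_{0\le u\le1}\max\left(u,\ \frac{\int\sqrt f}{8\sqrt{2\pi}}\sqrt{\frac{\Phi(2u)}{n}}\right).\tag{1}$$

If $\int\sqrt f=\infty$, any constant may replace $\int\sqrt f$. Regularity requires, among other things, that $\int|K_n|$ stay bounded and that $K_n$, $K_n^2$ and $K_n^4$ be approximate identities after normalization. For unrestricted kernels, Devroye (1989) proved that

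$$R_n(f)\ge\frac1{\sqrt{528\,n}}\quad\text{for all }n\text{ and }f.\tag{2}$$

More is known when the kernel has a fixed shape. Devroye and Penrod (1984), Devroye and Györfi (1985) and Hall and Wand (1988) give asymptotic expressions for the error with kernels of finite order. Devroye (1992) does so for superkernels, and compares them with other fixed kernels on certain analytic densities. For signed kernels of varying shape, we know of no improvement of (1).

We determine $R_n(f)$ within universal constants for all $n$ and $f$, and within a factor $1+o(1)$ under a mild tail condition. Under that condition, our lower bound is therefore asymptotically the largest possible for each individual density. The same method gives an explicit bound that contains (1), holds for all kernels, and has the best leading constant.

The proofs replace the choice of a kernel by the choice of a test function. Duality between linear estimates and moduli of continuity is familiar from the estimation of linear functionals (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). We also use the projection of Hájek (1968), and symmetrization as in Devroye (1988). The Gaussian bound on the linear part of a bounded statistic, used in the proof of Theorem 1(b), is an argument known for Boolean functions with small influences (Khot, Kindler, Mossel and O'Donnell, 2007). The main new step is Lemma 6. It truncates the test function, so that a normal approximation applies with no assumption on the kernel.

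## 2. The main results.

Throughout, $X$ and $X'$ are independent with density $f$, and $Z$ is standard normal. The Lebesgue measure of a set $A$ is $|A|$. We write $a_n\asymp b_n$ when the ratio is bounded above and below by positive constants, which may depend on $f$.

For $|m|\le1$, define

$$J(m)=\inf_{a\in\mathbb R}\big(\mathbf E|Z+a|-am\big).$$

If $m=\mathbf E\operatorname{sgn}(Z+a)$, then $J(m)=\sqrt{2/\pi}\,e^{-a^2/2}$. Thus $J$ is a rescaled Gaussian isoperimetric function. It is even, concave and continuous, with $J(0)=\sqrt{2/\pi}$ and $J(\pm1)=0$.

Call a bounded Borel function $H(z,x)$ **balanced** if $\mathbf EH(X+y,X)$ equals a constant $c(H)$ for almost every $y$. Put

$$v(H)=\mathbf EH(X',X)-c(H),\qquad m_H(z)=\mathbf EH(z,X),\qquad s_H(z)=\sqrt{n\operatorname{Var}H(z,X)}.$$

A balanced $H$ is **admissible** if $|H|\le1$ and $s_H(z)\le J(m_H(z))$ for every $z$. Define

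$$\Psi(n,f)=\sup\{v(H):H\text{ is admissible}\}.$$

A simpler quantity uses functions of one variable. Let $\|G\|_*=\sup_I(\int_IG^2)^{1/2}$, where $I$ ranges over the intervals of length one, and define

$$\Omega(n,f)=\sup\left\{\mathbf Eg(X):\ |g|\le1,\ \|G\|_*\le n^{-1/2},\text{ where }G(y)=\mathbf Eg(X+y)\right\}.$$

Our tail condition is

$$\tau\stackrel{\rm def}=\sum_{j\in\mathbb Z}\sqrt{p_j}<\infty,\qquad p_j=\mathbf P\{j\le X<j+1\}.\tag{3}$$

It holds if $\mathbf E|X|^{1+\epsilon}<\infty$ for some $\epsilon>0$. For unimodal $f$ it is equivalent to $\int\sqrt f<\infty$. It places no restriction on smoothness.

THEOREM 1.

*(a) For every density $f$ and every $n$,*
$$\tfrac15\Psi(n,f)\le R_n(f)\le2\Psi(n,f).$$

*(b) If (3) holds, then*
$$R_n(f)=(1+o(1))\,\Psi(n,f).$$

*(c) If (3) holds, then $R_n(f)\asymp\Omega(n,f)$.*

For the explicit bounds, we measure smoothness and tail size by

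$$\Lambda(u)=\int_{\varphi\ne0}\left(1-|\varphi(t)|-\frac u{|\varphi(t)|}\right)_+^2dt,\qquad V(\lambda)=\int\min\left(f,\sqrt{\lambda f}\right),$$

where $u,\lambda>0$. Both are finite for every density. As $\lambda\downarrow0$, the ratio $V(\lambda)/\sqrt\lambda$ increases to $\int\sqrt f$. Set

$$\Theta(n,b)=\inf_{u>0}\left(u+\frac b\pi\sqrt{\frac{\Lambda(u)}n}\right).$$

THEOREM 2. *Let $f$ be any density. For every finite $b$ with $0<b\le\int\sqrt f$,*

$$R_n(f)\ge(1+o(1))\,\Theta(n,b).$$

*The inequality also holds with $b$ replaced by $b_n=V(\lambda_n)/\sqrt{\lambda_n}$, for any sequence $\lambda_n\in(0,1]$ such that $\Theta(n,b_n)=o(V(\lambda_n))$.*

THEOREM 3. *For every density $f$, every $n$ and every $0<u\le1/2$,*

$$R_n(f)\ge\frac1{45}\min\left(u,\ V\left(\frac{\Phi(u)}{4\pi n}\right)\right).$$

Theorem 1 is proved in section 4, and Theorems 2 and 3 in section 5. The examples quoted in the next section are verified in section 6.

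## 3. Discussion of the theorems.

**Theorem 2 contains (1).** Choose $\theta$ with $\mathbf E\cos(tX-\theta)=|\varphi(t)|$. The double angle formula and Jensen's inequality give the classical bound

$$|\varphi(2t)|\ge2|\varphi(t)|^2-1.\tag{4}$$

Suppose first that $\{\varphi\ne0\}$ has finite measure. By (4), at most half of it lies in $\{|\varphi|>2^{-1/2}\}$, so

$$\lim_{u\downarrow0}\frac{\Lambda(u)}{\Phi(2u)}\ge\frac{(1-2^{-1/2})^2}2>\frac1{24}.$$

If its measure is infinite, then $\Lambda(u)\ge(1/2-\epsilon)^2(\Phi(2u)-\Phi(\epsilon))$ for small $\epsilon>0$, and the lower limit of the ratio is at least $1/4$.

The minimizing $u$ in $\Theta(n,b)$ tends to zero, and $\pi\sqrt{24}<8\sqrt{2\pi}$. Hence Theorem 2 implies (1), including the case $\int\sqrt f=\infty$. It does so for all kernels, with a larger constant, and with a sum in place of the maximum. □

**Stable densities.** Let $\varphi(t)=e^{-|t|^\alpha}$ and $T_n=(\frac12\log n)^{1/\alpha}$. Then

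$$\begin{aligned}
R_n(f)&\sim\frac{\int\sqrt f}{\pi}\sqrt{\frac{2T_n}n}&&(1<\alpha\le2),\\
R_n(f)&\sim\frac{\log^{3/2}n}{\pi^{3/2}\sqrt n}&&(\alpha=1),\\
R_n(f)&\asymp\left(T_n/n\right)^{\alpha/(1+\alpha)}&&(0<\alpha<1).
\end{aligned}\tag{5}$$

In the first two cases Theorem 2 is asymptotically an equality, so its right-hand side cannot be multiplied by any constant greater than one. For normal densities, $R_n(f)\sim(32\pi^{-3}\log n)^{1/4}/\sqrt n$, which is $8\sqrt{2/\pi}\approx6.38$ times the bound (1). For $\alpha<1$, Theorem 3 gives the correct rate, and improves on (1) by a power of $n$. □

**A density with a jump.** For the exponential density,

$$R_n(f)\sim\left(\frac{12}{\pi n}\right)^{1/3}.\tag{6}$$

Here $\Lambda(u)\sim2/(3u)$ and $\int\sqrt f=2$. Theorem 2 gives $(18/(\pi^2n))^{1/3}$, about 78% of the true value, whereas (1) gives about 14%. □

**The phase of the characteristic function.** There are two densities with the same $|\varphi|$ and with all moments finite, such that $R_n=O(n^{-2/5})$ for one and $R_n\asymp n^{-3/8}$ for the other. Consequently, no bound whose order is determined by $|\varphi|$ can be attainable for all light-tailed densities. This applies to (1) and to Theorem 2, and it is the reason for introducing $\Psi$ and $\Omega$. □

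**The cost of regularity.** There is a density with all moments finite for which $R_n(f)=O(n^{-3/8})$, although every sequence with $\sup_n\int|K_n|<\infty$ satisfies

$$\liminf_{n\to\infty}\ (\log n)^2R_n(f,K_n)>0.\tag{7}$$

Regular sequences can thus be very far from optimal. In particular, no fixed kernel, however it is scaled, achieves the order of $R_n(f)$ for all $f$. □

## 4. Some technical lemmas, and the proof of Theorem 1.

The first lemma is a special case of the mean central limit theorem, with the constant of Goldstein (2010).

LEMMA 1. *Let $W$ be a sum of independent zero mean random variables, each bounded in absolute value by $\delta$, and let $s^2=\mathbf EW^2$. If $F$ is Lipschitz with constant one, then $|\mathbf EF(W)-\mathbf EF(sZ)|\le\delta$.*

In the next two lemmas, $Y$ is a function with $\mathbf E|Y(X)|<\infty$, and $\bar Y=n^{-1}\sum_iY(X_i)$. For bounded $h$, we use the norm

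$$N(h)=\max\left(\sup|h|,\ \sqrt{n\operatorname{Var}h(X)}\right).$$

For a function of two variables, $N(H)=\sup_zN(H(z,\cdot))$.

LEMMA 2. $\ |\mathbf E\{Y(X)h(X)\}|\le5N(h)\,\mathbf E|\bar Y|$.

PROOF. Assume $N(h)=1$. Using an independent copy of the sample, put $U_i=Y(X_i)-Y(X_i')$ and $\eta_i=h(X_i)-h(X_i')$. Then $\eta_i^2\le4$ and $\mathbf E\eta_i^2\le2/n$.

For independent random signs $\varepsilon_i$, we have $\mathbf E|\sum\varepsilon_ia_i|\ge(\frac12\sum a_i^2)^{1/2}$ (Szarek, 1976). Apply this to the symmetric variables $U_i$, and then use the Cauchy–Schwarz and Jensen inequalities:

$$2n\,\mathbf E|\bar Y|\ge\frac1{\sqrt2}\,\mathbf E\Big(\sum_iU_i^2\Big)^{1/2}\ge\frac1{\sqrt2}\sum_i\mathbf E\frac{|U_i\eta_i|}{(4+\sum_{j\ne i}\eta_j^2)^{1/2}}\ge\frac n{\sqrt{12}}\,\mathbf E|U_1\eta_1|.$$

The covariance of $Y(X)$ and $h(X)$ equals $\frac12\mathbf EU_1\eta_1$, so its absolute value is at most $\sqrt{12}\,\mathbf E|\bar Y|$. The product of the means has absolute value at most $\mathbf E|\bar Y|$. Finally, $1+\sqrt{12}<5$. □

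LEMMA 3. *For every $\epsilon>0$ there is a $\delta>0$, depending only on $\epsilon$, with the following property. If $|m|\le1$, $\sup|\zeta|\le\delta$ and $n\operatorname{Var}\zeta(X)\le J(m)^2$, then*

$$\mathbf E\{Y(X)(m+\zeta(X))\}\le(1+\epsilon)\,\mathbf E|\bar Y|.$$

PROOF. Centering $\zeta$ at most doubles its bound, and changes the left side by at most $\delta\mathbf E|\bar Y|$. We may therefore assume $\mathbf E\zeta(X)=0$. Fix $\eta\in(0,1)$ and let $\delta\le\eta$. If $J(m)\le\eta$, then $N(\zeta)\le\eta$, and Lemma 2 gives the inequality with the factor $1+5\eta$.

Otherwise, write $m=\mathbf E\operatorname{sgn}(Z+a)$, $W=\sum_i\zeta(X_i)$ and $s^2=\mathbf EW^2$. Define

$$\alpha=\frac{1-\eta}{J(m)},\qquad\beta=\sqrt{1-\alpha^2s^2},\qquad F(t)=\mathbf E\operatorname{sgn}(a+\alpha t+\beta Z).$$

Since $\alpha\le1/\eta$ and $\beta^2\ge\eta$, both $|F'|$ and $|F''|$ are bounded by a constant $C$ depending only on $\eta$. From $\mathbf EF(t+sZ)=\mathbf E\operatorname{sgn}(a+\alpha t+Z)$ we get

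$$\mathbf EF(sZ)=m,\qquad\mathbf EF'(sZ)=\alpha J(m)=1-\eta.$$

Let $F_1(t)=\mathbf EF(t+W-\zeta(X_1))$. For $|t|\le\delta$, the argument of $F$ is within $2\delta$ of $W$. Lemma 1, applied to $F$ and $F'$, yields

$$|F_1(t)-m|\le3C\delta,\qquad|F_1'(t)-(1-\eta)|\le3C\delta.$$

Take $\delta=\eta/(1+3C)$. On $[-\delta,\delta]$, the function $m+t-F_1(t)$ is bounded by $\eta$ and has Lipschitz constant at most $2\eta$. As $s\le1$, it follows that $N(m+\zeta-F_1\circ\zeta)\le2\eta$. By symmetry of the sample,

$$\mathbf E\{Y(X)F_1(\zeta(X))\}=\mathbf E\{\bar YF(W)\}\le\mathbf E|\bar Y|.$$

Lemma 2 now gives the inequality with the factor $1+10\eta$. □

**The basic identity.** For a kernel $K$, let $Y_z(x)=f(z)-K(z-x)$. Then $Y_z(X)$ is integrable for almost every $z$, and $\bar Y_z=f(z)-f_n(z)$. For bounded Borel $H$, Fubini's theorem gives

$$\mathbf EH(X',X)-\int K(y)\,\mathbf EH(X+y,X)\,dy=\int\mathbf E\{Y_z(X)H(z,X)\}\,dz.\tag{8}$$

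By Lemma 2, the right side is at most $5N(H)R_n(f,K)$ in absolute value. If $H$ is balanced, the left side equals $v(H)$ for every kernel.

LEMMA 4. *For every $f$ and $n$ there is a Borel function $S(z,x_1,\ldots,x_n)$, symmetric in the $x_i$ and with $|S|\le1$, such that*

$$H(z,x)=\mathbf ES(z,x,X_2,\ldots,X_n)$$

*is balanced, $v(H)=R_n(f)$, and $m_H^2+s_H^2\le1$.*

PROOF. Work in $L_1$ of the product of Lebesgue measure and the law of the sample. There, $R_n(f)$ is the distance from $f$ to the affine set of kernel estimates. By the Hahn–Banach theorem, some $S$ with $|S|\le1$ satisfies

$$\mathbf E\int S\,(f-f_n)=R_n(f)\quad\text{for every kernel }K.$$

Averaging over permutations makes $S$ symmetric. The left side of the last display then equals the right side of (8). Thus $\int K(y)\mathbf EH(X+y,X)dy$ does not depend on the kernel. Hence $H$ is balanced and $v(H)=R_n(f)$.

For fixed $z$, the sum $W=\sum_i(H(z,X_i)-m_H(z))$ satisfies $\mathbf ESW=\mathbf EW^2=s_H(z)^2$. By the Cauchy–Schwarz inequality, $s_H(z)^2\le\operatorname{Var}S\le1-m_H(z)^2$. □

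PROOF OF THEOREM 1(a). An admissible $H$ has $N(H)\le1$, so (8) gives $\Psi\le5R_n$. For the function $H$ of Lemma 4,

$$|m_H|+\sqrt{\pi/2}\,s_H\le\sqrt{1+\pi/2}<2.$$

By concavity, $J(m)\ge\sqrt{2/\pi}\,(1-|m|)$. Therefore $H/2$ is admissible, and $R_n\le2\Psi$. □

We next need a way to restore balance. Fix a set $Q$ of positive probability, contained in a unit interval, on which $f$ is bounded. For bounded Borel $D$, put

$$H_D(z,x)=D(z-x)\frac{1_Q(x)}{\mathbf P\{X\in Q\}}.$$

With a constant $C$ depending only on $f$,

$$\mathbf EH_D(X+y,X)=D(y),\qquad|H_D|\le C\sup|D|,\qquad\mathbf EH_D(z,X)^2\le C^2\|D\|_*^2.\tag{9}$$

LEMMA 5. *Assume (3). Let $H$ be balanced with $N(H)\le1$. Put $\xi(z,x)=H(z,x)-m_H(z)$ and*

$$G(y)=\mathbf Em_H(X+y)-c(H),\qquad q_j(y)=\int_j^{j+1}\xi(x+y,x)^2f(x)\,dx.$$

*Then $\|\sqrt{q_j}\|_*\le\sqrt{2/n}$ and $\|G\|_*\le\tau\sqrt{2/n}$.*

PROOF. For a unit interval $I$, the substitution $z=x+y$ gives

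$$\int_Iq_j\le\int_{I+[j,j+1]}\mathbf E\xi(z,X)^2\,dz\le\frac2n.$$

Since $H$ is balanced, $G(y)=-\mathbf E\xi(X+y,X)$ almost everywhere. Hence $|G|\le\sum_j\sqrt{p_jq_j}$ almost everywhere, and the triangle inequality completes the proof. □

LEMMA 6. *Assume (3). For each $n$, let $H_n$ be balanced with $N(H_n)\le1$, and put $m_n=m_{H_n}$ and $\xi_n=H_n-m_n$. Then there are balanced functions*

$$\tilde H_n(z,x)=m_n(z)+\zeta_n(z,x)+r_n(z,x)$$

*such that*

$$v(\tilde H_n)=v(H_n)+o(n^{-1/2}),\qquad\sup|\zeta_n|\to0,\qquad N(r_n)\to0.$$

*Moreover, for every $z$, with the functions evaluated at $(z,X)$,*

$$\mathbf E\zeta_n=0,\qquad\mathbf E\zeta_n^2\le\mathbf E\zeta_n\xi_n\le\mathbf E\xi_n^2.\tag{10}$$

PROOF. We drop the index $n$ and use the notation of Lemma 5. The functions $G$ are uniformly equicontinuous, because

$$|G(y+h)-G(y)|\le\int|f(x-h)-f(x)|\,dx.$$

Together with $\|G\|_*\to0$, this implies $\sup|G|\to0$. Define $\delta\to0$ by $\delta^3=\sup|G|+n^{-1/2}$, and let

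$$B=\Big\{y:\sum_j\sqrt{p_j}\,q_j(y)>\delta^4\Big\}.$$

By Lemma 5 and Markov's inequality, every unit interval $I$ satisfies

$$|B\cap I|\le\frac{2\tau}{n\delta^4}\le2\tau\delta^2.\tag{11}$$

We truncate $\xi$, and let $D$ record the resulting loss of balance:

$$\xi'(z,x)=\xi(z,x)\,1\{|\xi(z,x)|\le\delta,\ z-x\notin B\},\qquad D(y)=G(y)+\mathbf E\xi'(X+y,X).$$

Clearly $|D|\le\delta^3+\delta$. We claim that $\|D\|_*=o(n^{-1/2})$.

On $B$ we have $D=G$, so (11) gives $\|D1_B\|_*\le\delta\sqrt{2\tau/n}$. For almost every $y\notin B$, we have $D(y)=-\mathbf E\{(\xi1_{|\xi|>\delta})(X+y,X)\}$. For such $y$, also $\sqrt{q_j}\le\delta^2p_j^{-1/4}$ whenever $p_j>0$. Summing over these $j$,

$$|D|\le\sum_j\min\left(\sqrt{p_jq_j},\ \frac{q_j}\delta\right)\le\sum_j\min\left(\sqrt{p_j},\ \delta p_j^{-1/4}\right)\sqrt{q_j}.$$

By Lemma 5, condition (3) and dominated convergence,

$$\sqrt n\,\|D1_{B^c}\|_*\le\sqrt2\sum_j\min\left(\sqrt{p_j},\ \delta p_j^{-1/4}\right)\to0.$$

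This proves the claim.

Next let $\mu(z)=\mathbf E\xi'(z,X)=\mathbf E(\xi'-\xi)(z,X)$. The Cauchy–Schwarz and Chebyshev inequalities give

$$n\mu(z)^2\le\frac1{n\delta^2}+\mathbf P\{z-X\in B\}.$$

The right side tends to zero uniformly in $z$, by (11) and the integrability of $f$.

Set $\zeta=\xi'-\mu$ and $r=\mu-H_D$. By (9), $\tilde H=m+\xi'-H_D$ is balanced with $c(\tilde H)=c(H)$. Also by (9), $N(r)\to0$ and

$$v(\tilde H)-v(H)=\mathbf Er(X',X)=o(n^{-1/2}).$$

Finally, $|\zeta|\le2\delta$, and (10) follows from $\mathbf E\zeta\xi=\mathbf E\xi'^2=\mathbf E\zeta^2+\mu^2$. □

PROOF OF THEOREM 1(b). By (2), terms of order $o(n^{-1/2})$ are $o(R_n(f))$.

Choose admissible $H_n$ with $v(H_n)\ge\Psi(n,f)-1/n$, and apply Lemma 6. By (10), $n\mathbf E\zeta_n(z,X)^2\le J(m_n(z))^2$. Insert $\tilde H_n$ in (8), and apply Lemma 3 to $m_n+\zeta_n$ and Lemma 2 to $r_n$. This gives

$$v(\tilde H_n)\le(1+o(1))R_n(f,K)$$

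uniformly over all kernels. Hence $\Psi(n,f)\le(1+o(1))R_n(f)$.

For the converse, take $S$ and $H_n$ from Lemma 4, apply Lemma 6, and put $\delta_n=\sup|\zeta_n|$. Fix $z$, and write $m=m_n(z)=\mathbf ES$, $W=\sum_i\zeta_n(z,X_i)$ and $s^2=\mathbf EW^2$. For every real $a$, (10) and Lemma 1 give

$$s^2\le n\,\mathbf E\zeta_n\xi_n=\mathbf ESW\le\mathbf E|W+sa|-sam\le s\big(\mathbf E|Z+a|-am\big)+\delta_n.$$

Thus $s^2\le sJ(m)+\delta_n$, and so $s\le J(m)+\sqrt{\delta_n}$. With $\epsilon_n=\delta_n+\sqrt{\delta_n}+N(r_n)\to0$, we obtain everywhere

$$|\tilde H_n|\le1+\epsilon_n,\qquad|m_{\tilde H_n}-m_n|\le\epsilon_n,\qquad s_{\tilde H_n}\le J(m_n)+\epsilon_n.$$

The set $\mathcal C=\{(m,s):|m|\le1,\ |s|\le J(m)\}$ is convex and contains $[-1/3,1/3]^2$. Hence $(m_{\tilde H_n},s_{\tilde H_n})$ lies in $\mathcal C+3\epsilon_n\mathcal C=(1+3\epsilon_n)\mathcal C$. It follows that $\tilde H_n/(1+3\epsilon_n)$ is admissible, and

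$$(1+3\epsilon_n)\Psi(n,f)\ge v(\tilde H_n)=R_n(f)+o(n^{-1/2}).\quad\square$$

PROOF OF THEOREM 1(c). Let $H$ be admissible. By Lemma 5 and the fact that $\tau\ge1$, the function $g=(m_H-c(H))/(2\tau)$ is allowed in the definition of $\Omega$. Since $\mathbf Eg(X)=v(H)/(2\tau)$, we get $R_n\le2\Psi\le4\tau\Omega$.

Conversely, let $g$ and $G$ be as in the definition of $\Omega$. By (9), the function $H(z,x)=g(z)-H_G(z,x)$ is balanced, $N(H)\le1+C$, and $v(H)\ge\mathbf Eg(X)-C/\sqrt n$. By (8),

$$\Omega(n,f)\le5(1+C)R_n(f)+C/\sqrt n.$$

The last term is $O(R_n(f))$ by (2). □

## 5. The explicit bounds.

No tail condition is assumed in this section. For $\lambda>0$, put

$$b=\frac{V(\lambda)}{\sqrt\lambda},\qquad w=\frac{\min(1,\sqrt{\lambda/f})}{V(\lambda)}.$$

Then $\mathbf Ew(X)=1$, $w\le1/V(\lambda)$ and $w^2f\le b^{-2}$. For bounded $g$, let $G(y)=\mathbf Eg(X+y)$. The function

$$H(z,x)=g(z)-G(z-x)w(x)\tag{12}$$

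is balanced with $c(H)=0$, and for every $z$,

$$\mathbf E\{G(z-X)^2w(X)^2\}\le b^{-2}\int G^2.\tag{13}$$

To bring in the characteristic function, let $\gamma\ge0$ be bounded, even, and zero outside $\{|\varphi|\ge u\}$ for some $u>0$. We then take the real functions

$$g(z)=\int e^{itz}\frac{\gamma(t)}{\varphi(t)}\,dt,\qquad G(y)=\int e^{ity}\gamma(t)\,dt.$$

Since $|\mathbf E\{e^{it(X'-X)}w(X)\}|\le|\varphi(t)|$, this choice satisfies

$$v(H)\ge\int\gamma(1-|\varphi|),\qquad|g|\le\int\frac\gamma{|\varphi|},\qquad|G|\le\int\gamma,\qquad\int G^2=2\pi\int\gamma^2.\tag{14}$$

PROOF OF THEOREM 3. Let $A=\{u\le|\varphi|<\sqrt3/2\}$. By (4), $\Phi(\sqrt3/2)\le\Phi(1/2)/2$, so $|A|\ge\Phi(u)/2$. Take $\gamma=1_A/|A|$ and $\lambda=\Phi(u)/(4\pi n)$.

By (14), $|g|\le1/u$, $|G|\le1$ and $\int G^2\le1/(n\lambda)$. By (13), the second term of (12) has $N$-norm at most $1/V(\lambda)$. The first term contributes at most $R_n(f,K)/u$ to the right side of (8). Therefore

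$$1-\frac{\sqrt3}2\le v(H)\le\left(\frac1u+\frac5{V(\lambda)}\right)R_n(f,K).$$

The theorem follows because $(1-\sqrt3/2)/6>1/45$. □

For the sharp constant we use Lemma 3. The next lemma exploits the fact that $J$ is near its maximum wherever $g$ is small.

LEMMA 7. *Let $\lambda_n\in(0,1]$ and $|g_n|\le1$, and define $b_n$, $G_n$ and $H_n$ as in (12). Suppose that*

$$\int g_n^2\to0,\qquad\sup|G_n|=o(V(\lambda_n)),\qquad\int G_n^2\le(1+o(1))\frac{2b_n^2}{\pi n}.$$

*Then $v(H_n)\le(1+o(1))R_n(f)$.*

PROOF. We drop the index $n$ from the functions. Choose $\epsilon_n\to0$ so slowly that $A=\{|g|>\epsilon_n\}$ has measure tending to zero. Let

$$\omega(y)=\mathbf E\{w(X)1_{X+y\notin A}\}.$$

Since $wf\le\sqrt f/b_n$ and $b_n\ge V(1)$, we have $0\le1-\omega\le\sqrt{|A|}/V(1)\to0$. For large $n$, put

$$\zeta(z,x)=-1_{z\notin A}\,\frac{G(z-x)w(x)}{\omega(z-x)},\qquad\tilde H(z,x)=g(z)+\zeta(z,x).$$

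Then $\tilde H$ is balanced with $c(\tilde H)=0$, and $\sup|\zeta|\to0$.

For $z\in A$, $\zeta$ vanishes. For $z\notin A$, we have $|g(z)|\le\epsilon_n$, and (13) gives $n\mathbf E\zeta(z,X)^2\le J(0)^2+o(1)$ uniformly. So there are $\theta_n\le1$ with $\theta_n\to1$ such that

$$n\operatorname{Var}\big(\theta_n\zeta(z,X)\big)\le J(\theta_ng(z))^2\quad\text{for all }z.$$

Lemma 3 and (8), applied to $\theta_n\tilde H$, give $v(\tilde H)\le(1+o(1))R_n(f)$. Finally, by (13),

$$|v(\tilde H)-v(H)|\le\big(\mathbf P\{X'\in A\}+o(1)\big)\sup_z\mathbf E\{|G(z-X)|w(X)\}=o(n^{-1/2}).$$

This is $o(R_n(f))$ by (2). □

PROOF OF THEOREM 2. We begin with the second assertion. Write $\Theta=\Theta(n,b_n)$ and $\kappa=b_n/(\pi\sqrt n)$. Since $V\le1$, the hypothesis implies $\Theta\to0$. The continuous function $|\varphi|$ takes the value $1/2$, so $\Lambda(1/8)>0$. From $\Theta\ge\min(1/8,\kappa\sqrt{\Lambda(1/8)})$ we get $\kappa=O(\Theta)$.

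Fix $\epsilon\in(0,1)$, and let $u=u_n$ minimize $u+\kappa\sqrt{\Lambda(u)}$ over $u\ge\epsilon\Theta$. As $\Lambda$ is nonincreasing, the minimum lies between $\Theta$ and $(1+\epsilon)\Theta$. In particular $u\to0$, and $\Lambda(u)\ge\Lambda(1/8)$ for large $n$. Put

$$e_u=\left(1-|\varphi|-\frac u{|\varphi|}\right)_+,\qquad\gamma=\frac{\kappa\,e_u}{\sqrt{\Lambda(u)}},$$

with $e_u=0$ where $\varphi=0$.

The derivative of the minimized function at $u$ is $1-\int\gamma/|\varphi|$. Thus $\int\gamma/|\varphi|\le1$, with equality unless $u=\epsilon\Theta$. Consequently,

$$(1-\epsilon)\Theta\le\int\gamma(1-|\varphi|)=\kappa\sqrt{\Lambda(u)}+u\int\frac\gamma{|\varphi|}\le2\Theta.\tag{15}$$

We check the hypotheses of Lemma 7. By (14), $|g|\le1$ and $\int G^2=2\pi\kappa^2=2b_n^2/(\pi n)$. Splitting the integral of $\gamma$ at $|\varphi|=1/2$ gives

$$\sup|G|\le\int\gamma\le4\Theta+\kappa\sqrt{\Phi(1/2)}=O(\Theta)=o(V(\lambda_n)).$$

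Since $\kappa\sqrt{\Lambda(u)}\le2\Theta\le2u/\epsilon$, Parseval's identity gives

$$\int g^2=2\pi\int\frac{\gamma^2}{|\varphi|^2}\le\frac{8\pi}{\epsilon^2\Lambda(u)^2}\int e_u^2\,\frac{u^2}{|\varphi|^2}.$$

The last integral is at most $\Lambda(u)$, so $\int g^2\to0$ if $\Lambda(0+)=\infty$. If $\Lambda(0+)<\infty$, that integral tends to zero by dominated convergence, with the integrable majorant $(1-|\varphi|)^21_{\varphi\ne0}$.

Lemma 7, (14) and (15) now give $(1-\epsilon)\Theta\le(1+o(1))R_n(f)$. As $\epsilon$ is arbitrary, the second assertion is proved.

For the first assertion, take $\lambda_n=\lambda$ constant. This is allowed because $\Theta(n,b)\to0$ for every fixed $b$. Then let $\lambda\downarrow0$, and use that $\Theta(n,b)$ is nondecreasing in $b$ and that $\Theta(n,\theta b)\ge\theta\,\Theta(n,b)$ for $0<\theta\le1$. □

## 6. When are the explicit bounds attained?

We verify the examples of section 3. Constants $C$ do not depend on $n$, and $\hat K$ denotes the Fourier transform of $K$. For a bounded kernel, Lemma 1 and the triangle inequality give, at every point,

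$$\mathbf E|f_n-K*f|\le\min\left(\sqrt{\frac{2\,K^2*f}{\pi n}}+\frac{2\sup|K|}n,\ \ 2\,|K|*f\right).\tag{16}$$

STABLE DENSITIES. Here $\Lambda(u)\sim\Phi(u)=2\log^{1/\alpha}(1/u)$ as $u\downarrow0$. Therefore

$$\Theta(n,b_n)\sim\frac{b_n}\pi\sqrt{\frac{2T_n}n}\qquad\text{whenever }1/C\le b_n\le C\log n.$$

The lower bounds in (5) are obtained as follows.

- For $\alpha>1$, use Theorem 2 with $b=\int\sqrt f$.
- For $\alpha=1$, use Theorem 2 with $\lambda_n=(\log n)^2/n$. Then $b_n\sim\pi^{-1/2}\log n$ and $\Theta(n,b_n)=o(V(\lambda_n))$.
- For $\alpha<1$, the standard estimate $f(x)\asymp(1+|x|)^{-1-\alpha}$ gives $V(\lambda)\asymp\lambda^{\alpha/(1+\alpha)}$ as $\lambda\downarrow0$. Use Theorem 3 with $u=n^{-\alpha/4}$.

For the upper bounds we use superkernels, following Devroye (1988, 1992). Fix $\epsilon>0$ and an even Schwartz function $L$ with $1_{[-1,1]}\le\hat L\le1_{[-1-\epsilon,1+\epsilon]}$. Take $T=(1+\epsilon)T_n$ and $K(x)=TL(Tx)$, so that $\int K^2\le(1+\epsilon)^2T_n/\pi$.

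The bias $\beta=f-K*f$ has Fourier transform $\varphi(t)(1-\hat L(t/T))$. Hence

$$\int|\beta|\le C\big(\|\hat\beta\|_2+\|\hat\beta'\|_2\big)\le e^{-(1+o(1))T^\alpha}=o(n^{-1/2}).$$

Both $|K|*f$ and $K^2*f/\int K^2$ are bounded by $C(1+|x|)^{-1-\alpha}$. Let $x_n=(n/T)^{1/(1+\alpha)}$. Using the first bound in (16) for $|x|\le x_n$ and the second elsewhere, we get

$$R_n(f,K)\le\sqrt{\frac2{\pi n}}\int_{|x|\le x_n}\sqrt{K^2*f}+C\left(\frac Tn\right)^{\alpha/(1+\alpha)}+o(n^{-1/2}).$$

For $\alpha<1$, the first term is at most a constant times the second. For $\alpha>1$, the integral is asymptotic to $(\int K^2)^{1/2}\int\sqrt f$, by dominated convergence.

For $\alpha=1$, we have $f(x-y)\le(1+|y|+y^2)f(x)$. So $K^2*f\le(1+o(1))f\int K^2$ uniformly, and $\int_{|x|\le x_n}\sqrt f\sim\pi^{-1/2}\log n$. Letting $\epsilon\downarrow0$ in the last two cases proves (5).

THE EXPONENTIAL DENSITY. Let $f(x)=e^{-x}1_{x>0}$, $\Gamma(x)=(h-|x|)_+$ and $g=-\Gamma'$. Integration by parts gives

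$$G(y)=\Gamma(y)-\mathbf E\Gamma(X+y).$$

The second term has supremum and $L_2$ norm at most $h^2$. Thus, as $h\to0$, we have $G(0)\sim\sup|G|\sim h$ and $\int G^2\sim2h^3/3$.

Fix $\lambda\in(0,1]$, and take $h^3=3b^2/(\pi n)$ with $b=V(\lambda)/\sqrt\lambda$. By (13), $v(H)=G(0)+O(n^{-1/2})$. Lemma 7 gives $R_n(f)\ge(1+o(1))h$. As $\lambda\downarrow0$ we have $b\uparrow2$, and the lower bound in (6) follows.

For the upper bound, take $h=(12/(\pi n))^{1/3}$ and the triangular kernel $K=\Gamma/h^2$. The jump contributes $(1+o(1))\int|x|K(x)dx\sim h/3$ to the integrated bias, and the rest of $f$ contributes $O(h^2)$. Using the first bound in (16) for $|x|\le\log n$ and the second elsewhere,

$$\mathbf E\int|f_n-K*f|\le(2+o(1))\sqrt{\frac4{3\pi nh}}\sim\frac{2h}3.$$

This proves (6).

TWO DENSITIES WITH THE SAME $|\varphi|$. Let $f_0$ be an even Schwartz density whose characteristic function vanishes outside $[-1/4,1/4]$. Given positive integers $t_1<t_2<\cdots$ and signs $\sigma_k$, define

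$$f(x)=f_0(x)\Big(1+\frac12\sum_{k\ge1}\sigma_kk^{-2}\cos t_kx\Big).\tag{17}$$

This is a density with all moments finite. Its terms have disjoint spectra, so $|\varphi|$ does not depend on the signs, and $\varphi(\pm t_k)=\sigma_k/(4k^2)$.

For any kernel, split $K$ and $f$ over unit intervals in $\int\sqrt{K^2*f}$, and apply the Cauchy–Schwarz inequality to each pair of pieces. This gives

$$R_n(f,K)\le\int|f-K*f|+\tau\sqrt{\frac2n}\,\sum_j\Big(\int_j^{j+1}K^2\Big)^{1/2}.\tag{18}$$

Take an even Schwartz function $L$ with $1_{[-1/4,1/4]}\le\hat L\le1_{[-1/2,1/2]}$, and let

$$K(x)=L(x)\Big(1+2\sum_{k\le M}\cos t_kx\Big).$$

Convolution with $K$ removes exactly the terms with $k>M$ from (17). By Parseval's identity on each period, the right side of (18) is $O(M^{-3/2}+\sqrt{M/n})$. With $M\asymp n^{1/4}$, we conclude that every density (17) has $R_n(f)=O(n^{-3/8})$.

Now let $t_k=k$. If all $\sigma_k=1$, the series is a continuous, periodic, piecewise quadratic function, so $f'$ has bounded variation. For a triangular kernel of width $h\le1$, (18) gives $O(h^2+(nh)^{-1/2})$. Hence $R_n(f)=O(n^{-2/5})$.

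Take instead the Rudin–Shapiro signs, which satisfy $|\sum_{k\le M}\sigma_ke^{ikx}|\le5\sqrt M$ for all $M$ and $x$ (Rudin, 1959). Put

$$g(x)=\frac1{15\sqrt M}\sum_{M<k\le2M}\sigma_k\cos kx,\quad\text{so that}\quad G(y)=\frac1{60\sqrt M}\sum_{M<k\le2M}\frac{\cos ky}{k^2}.$$

Then $|g|\le1$, $G(0)\asymp M^{-3/2}$ and $\|G\|_*=O(M^{-2})$. Choose $M\asymp n^{1/4}$ large enough that $\|G\|_*\le n^{-1/2}$. Theorem 1(c) and the upper bound above give $R_n(f)\asymp n^{-3/8}$.

A DENSITY FOR WHICH REGULAR SEQUENCES FAIL. Take $t_k=3^k$ and $\sigma_k=1$ in (17). We already know that $R_n(f)=O(n^{-3/8})$. Fix $a\ge1$ and put $M=\lceil32a^2\log n\rceil$. To prove (7), it suffices to show that for large $n$ no kernel satisfies both $\int|K|\le a$ and $R_n(f,K)\le1/(8M^2)$.

Suppose that $K$ does. Since $R_n(f,K)\ge\int|f-K*f|\ge|\varphi(t)||1-\hat K(t)|$, we have $|1-\hat K(3^k)|\le1/2$ for $k\le M$. Let

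$$P(y)=\sum_{k\le M}\cos3^ky,\qquad A=\{|P|>M/(4a)\}.$$

Then $M/2\le\int KP\le M/4+M\int_A|K|$, so $\int_A|K|\ge1/4$.

The classical Riesz product argument shows that $A$ is thin. We have $e^{\theta x}\le\cosh\theta+x\sinh\theta$ for $|x|\le1$, and no nonempty signed sum of distinct powers of 3 vanishes. So the mean of $e^{\theta P}$ over $[0,2\pi]$ is at most $\cosh^M\theta\le e^{M\theta^2/2}$. By Markov's inequality, $A$ occupies at most a fraction $2e^{-M/(32a^2)}\le2/n$ of each interval of length $2\pi$.

Thus $D=1_A\operatorname{sgn}K$ has $\|D\|_*^2\le4\pi/n$. Applying (8) and (9) to $H_D$ gives

$$\frac14\le\int KD\le C\,R_n(f,K)+\frac C{\sqrt n}\le\frac C{8M^2}+\frac C{\sqrt n},$$

with $C$ independent of $K$. This is impossible for large $n$, and (7) follows.
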